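# The Price of Symmetric Scheduling in Scalar LQR with Skewed Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear-quadratic regulation (LQR) of a scalar plant whose state reaches the controller only intermittently. A scheduling policy is called symmetric if the disturbance accumulated since the last update has conditional mean zero at the controller, which may then ignore silence. We ask how much communication this property costs when the i.i.d. disturbances have zero mean and finite variance but are skewed. The scheduler may randomize privately. We define an explicit index $\beta\in[2,\infty]$ of the disturbance law and prove, for every such law, that the worst-case overhead of making a trigger symmetric lies between $\beta$ and $64\beta$. If $\beta$ is finite, every scheduler–controller pair is matched in cost by a symmetric one that makes at most $64\beta$ times as many transmissions in expectation, for any plant, delay and horizon. Under a doubling condition on the tails, a finite plant-independent factor in the long-run rate suffices if and only if the two tails have comparable scale. For centered exponential disturbances, no finite factor suffices for any plant with open-loop gain in $(0,1)$.

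## 1 Introduction

Feedback loops are increasingly closed over wireless links, where each packet costs energy and channel time. The sensor of such a networked control system reports only some of its measurements, so a scheduler has to be designed along with the controller. The two designs are coupled, because a scheduler that watches the state reveals something even when it stays silent.

Etcibasi, Koksal and Ekici [1] isolated a property that removes this coupling. They call a policy *symmetric* if the disturbance accumulated since the last update has zero mean given the controller's information, and they document how often the literature assumes this. The definition constrains only a conditional mean, so it remains meaningful for skewed disturbances. In that case, however, even a threshold on the absolute error generally violates it. Schedules that ignore the state still satisfy it, but it is unclear whether the class contains efficient event-triggered policies. We ask how many additional transmissions are needed to make an arbitrary policy symmetric, and how the answer depends on the disturbance law.

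The classical optimality results concern symmetric unimodal laws. In [2], a symmetric threshold and a linear predictor were shown to be jointly optimal for a scalar Gaussian source. Related results for symmetric unimodal noise were obtained in [3] and [4]. In [5], randomized triggers were designed to keep the optimal estimator of a Gaussian source linear. Beyond these laws, numerical studies point the other way. Asymmetric triggers were found to outperform symmetric ones under bimodal noise in [6], and learned policies were found to exploit silence under skewed Gaussian mixtures in [7].

Theorem 3 of [1] asserts that symmetric policies are optimal for i.i.d. zero-mean disturbances, in a model that also takes their law to be symmetric. Proposition 1 below shows that this fails without further hypotheses, as the experiments in [6] suggest. We know of no earlier bound on the communication that symmetric policies need in order to match unrestricted ones under skewed noise.

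Our results concern scalar plants, i.i.d. zero-mean disturbances of finite variance, and schedulers that may randomize. They are as follows.

- We determine, within a universal constant and for every law, the worst-case overhead of making a trigger symmetric. It lies between $\beta$ and $64\beta$, where $\beta$ is a supremum of ratios of one-dimensional integrals (Theorem 1).
- When $\beta<\infty$, we show that multiplying the expected number of transmissions by $64\beta$ lets a linear controller that ignores silence match any scheduler–controller pair (Theorem 2).
- Under a doubling condition on the tails, we characterize the laws for which a finite plant-independent factor in the long-run rate suffices (Theorem 3 and Corollary 1).

The index is built from the classical decomposition of a zero-mean law into two-point laws. That decomposition is studied by Pinelis [8], and finiteness of $\beta$ is an averaged form of his bounded-asymmetry condition. Our main construction uses Riesz product kernels. It repeatedly truncates a function and corrects the error, an idea familiar from de Leeuw, Kahane and Katznelson [9], and it redistributes excess mass monotonically, as in the divisible sandpile of Levine and Peres [10].

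We first reduce the control problem to estimation and define two measures of the cost of symmetry. We then solve the problem for one silent interval, pass to the closed loop, and finish with examples.

## 2 System Model

The plant is

$$X_{k+1}=aX_k+bU_k+W_k,\qquad ab\neq0, \tag{1}$$

where $X_0$ is a known constant. The $W_k$ are i.i.d. copies of a variable $W$ with law $\nu$, mean zero and variance $\sigma^2\in(0,\infty)$.

At times $k=1,\dots,N-1$ the scheduler chooses $D_k\in\{0,1\}$. It may use the states up to time $k$, the earlier inputs and decisions, and a private random seed $\zeta$ independent of the disturbances. The pair $(D_k,D_kX_k)$ reaches the controller after a fixed delay $\tau\ge1$. Thus $U_k$ is measurable with respect to $\mathcal H_{k-\tau}$, where

$$\mathcal H_k=\sigma(D_j,\,D_jX_j:1\le j\le k)$$

is trivial for $k\le0$. For $q,r>0$, the cost and the rate constraint are

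$$J_N=\frac1N\,\mathbb E\Big[\sum_{k=0}^{N-1}(qX_k^2+rU_k^2)+qX_N^2\Big], \tag{2}$$

$$\sum_k D_k\le\rho N\quad\text{almost surely}. \tag{3}$$

This is the problem of [1], except that we allow skewed laws and private randomization, and we let the controller observe $D_k$ explicitly.

A *schedule* is a sequence in which each $D_k$ is a function of $(\zeta,W_0,\dots,W_{k-1})$. Every scheduler–controller pair produces a schedule. Conversely, any schedule can be run with any controller, since the scheduler recovers the disturbances from (1). Put

$$Z_k=\sum_{j<k}a^{k-1-j}W_j,\qquad d_k=\mathbb E\big(Z_k-\mathbb E[Z_k\mid\mathcal H_k]\big)^2,$$

and define the Riccati sequence and gains by

$$P_N=q,\qquad P_k=q+\frac{a^2rP_{k+1}}{r+b^2P_{k+1}},\qquad L_k=\frac{abP_{k+1}}{r+b^2P_{k+1}}.$$

The following reduction is standard; compare [1] and [11].

**Lemma 1.** *For a fixed schedule, $\mathcal H_k=\sigma(D_j,D_jZ_j:1\le j\le k)$ under every controller. The best controller is $U_k=-L_k\mathbb E[X_k\mid\mathcal H_{k-\tau}]$, and its cost is*

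$$J_N=c_N+\frac1N\sum_{k=1}^{N-1-\tau}\lambda_{N,k}\,d_k. \tag{4}$$

*The coefficients do not depend on the schedule, and $c_N$ has a finite limit $c$. The weights $\lambda_{N,k}$ are bounded above and away from zero, and they tend to some $\lambda>0$ as $N-k\to\infty$.*

*Proof.* See Appendix A. ∎

## 3 Symmetric Policies under Skewed Disturbances

### 3.1 Two Measures of the Cost of Symmetry

We regard time $0$ as a free update. Let $t_k$ be the last update time not exceeding $k$. The accumulated disturbance is

$$S_k=\sum_{j=t_k}^{k-1}a^{k-1-j}W_j=Z_k-a^{k-t_k}Z_{t_k}. \tag{5}$$

**Definition 1** ([1]). A schedule is *symmetric* if $\mathbb E[S_k\mid\mathcal H_k]=0$ for all $k$.

Disturbances that occur during the delay are independent of $\mathcal H_k$, so including them, as [1] does, gives the same condition. Since $Z_k-S_k$ is $\mathcal H_k$-measurable, we always have $d_k\le\mathbb ES_k^2$. For a symmetric schedule equality holds, and the best controller is

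$$U_k=-L_k\Big(a^{k-t}X_t+\sum_{j=t}^{k-1}a^{k-1-j}bU_j\Big),\qquad t=t_{\max(k-\tau,0)}. \tag{6}$$

This controller needs no knowledge of the scheduling rule or of $\nu$.

Let $\mathcal J(\rho)$ be the upper limit, as $N\to\infty$, of the infimum of (2) under (3). Define $\mathcal J_{\rm sym}(\rho)$ in the same way using symmetric schedules only.

**Definition 2.** The *price of symmetry* is

$$\kappa(\nu)=\inf\{K\ge1:\ \mathcal J_{\rm sym}(K\rho)\le\mathcal J(\rho)\text{ for all }\rho>0\text{ and all }a,b,q,r,\tau\},$$

where $\inf\emptyset=\infty$.

The second measure concerns a prescribed rule, such as a safety threshold, over one silent interval starting at time $0$. A *trigger* is a random time $R\in\{1,\dots,n,\infty\}$ for which $\{R=m\}$ is determined by $W_0,\dots,W_{m-1}$. A *completion* of $R$ is a time $T\le R$ of the same kind, except that it may also use independent randomness. A completion may therefore transmit early but never late. It is *symmetric* if $\mathbb E[Z_m;T>m]=0$ for $1\le m\le n$.

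**Definition 3.** The *overhead of symmetry* is

$$\omega(\nu)=\sup_{a,n,R}\ \inf_T\ \frac{\mathbb P(T\le n)}{\mathbb P(T=R\le n)}.$$

The supremum is over gains $a\ne0$, lengths $n$ and triggers with $\mathbb P(R\le n)>0$. The infimum is over symmetric completions of $R$.

The ratio compares all transmissions with those made at the request of the trigger.

### 3.2 A Skewness Index

Let $h=\mathbb EW^+=\mathbb EW^-$. For $y>0$ and $0<s<h$, set

$$M_\pm(y)=\mathbb E\big[|W|;\ \pm W>y\big],\qquad x_\pm(s)=\inf\{y>0:M_\pm(y)\le s\}.$$

The functions $x_\pm$ are positive and nonincreasing, and $x_\pm(s)>y$ exactly when $M_\pm(y)>s$. Write $\bar x=\max(x_+,x_-)$ and $\underline x=\min(x_+,x_-)$.

The map $x_+$ carries Lebesgue measure on $(0,h)$ to the measure $y\,\nu(dy)$ on $(0,\infty)$, and the analogous statement holds for $x_-$. This gives the classical decomposition [8]

$$\nu=\nu(\{0\})\,\delta_0+\int_0^h\nu_t\,dt,\qquad \nu_t=\frac{\delta_{x_+(t)}}{x_+(t)}+\frac{\delta_{-x_-(t)}}{x_-(t)}. \tag{7}$$

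Each $\nu_t$ has mean zero. Its total mass is $w'(t):=1/x_+(t)+1/x_-(t)$, and an atom of largest modulus has mass $e'(t):=1/\bar x(t)$. Both functions are nondecreasing. Define

$$w(s)=\int_0^sw'(t)\,dt,\qquad e(s)=\int_0^se'(t)\,dt,\qquad \gamma(s)=\int_0^s\big(x_+(t)+x_-(t)\big)\,dt.$$

Suppose $0\le g\le1$ and $\mathbb E[g(W)W^+]=\mathbb E[g(W)W^-]=s$. By (7), $\int_0^hg(\pm x_\pm(t))\,dt=s$. Since $x_\pm$ are nonincreasing, it follows that

$$\mathbb Eg(W)\ge w(s),\qquad \mathbb E[g(W)W^2]\le\gamma(s). \tag{8}$$

**Definition 4.** The *skewness index* of $\nu$ is

$$\beta(\nu)=\sup_{0<s\le h}\frac{w(s)}{e(s)}.$$

We always have $\beta\ge2$, with equality for symmetric laws. Convexity of $w$ and the bound $w(h)\le1$ give $w(s)\le s/h$. For bounded disturbances this yields

$$\beta\le 2\|W\|_\infty/\mathbb E|W|. \tag{9}$$

## 4 The Overhead of Symmetric Policies

If $\nu$ is symmetric, one can run the trigger on both the disturbance sequence and its negative, and transmit when either run fires. A skewed law admits no such reflection. Our main result shows that the index $\beta$ nevertheless controls the overhead, however long the silent interval is.

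**Theorem 1.** *For every zero-mean law $\nu$ with finite positive variance,*

$$\beta(\nu)\le\omega(\nu)\le64\,\beta(\nu).$$

*More precisely, if $\beta<\infty$ and $K=64\beta$, then every trigger has a completion $T$, not depending on $a$, such that*

$$\mathbb E[W_j;T>m]=0\quad(0\le j<m\le n),\qquad \mathbb P(T\le n)\le K\,\mathbb P(T=R\le n). \tag{10}$$

The upper bound rests on two lemmas. The first makes the disturbance bounded relative to its conditional standard deviation, by conditioning on a random label.

**Lemma 2.** *If $\beta<\infty$, there is a real random variable $C$, defined jointly with $W$, such that almost surely*

$$\mathbb E[W\mid C]=0,\qquad W^2\le4\beta\,\mathbb E[W^2\mid C].$$

*Proof.* See Appendix B. ∎

The second lemma enlarges a rare event to a randomized event of comparable probability that is uncorrelated with every coordinate. The enlargement is monotone in the event, which allows it to be carried out causally.

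**Lemma 3.** *Let $B\ge8$. Let $\xi_0,\dots,\xi_{n-1}$ be independent, and suppose that each $\xi_j$ either vanishes identically or has mean $0$, variance $1$ and $\xi_j^2\le B$. To every function $f$ of $\xi$ with $0\le f\le1$ and $\mathbb Ef\le1/(16B)$ one can assign a function $u[f]\ge0$, with $u[0]=0$, so that:*

1. *$\mathbb Eu[f]\le16B\,\mathbb Ef$;*
2. *$\mathbb E[\xi_j\min(u[f],1)]=0$ for every $j$;*
3. *if $\tilde f\ge f$ is another such function, then $u[\tilde f]-u[f]\ge\tilde f-f$;*
4. *if $f$ depends only on $\xi_0,\dots,\xi_{m-1}$, then $u[f]$ is the function assigned to $f$ when the remaining coordinates are omitted.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* The lower bound is proved in Appendix D. For the upper bound, assume $\beta<\infty$ and let $B=4\beta\ge8$.

After observing $W_j$, the scheduler privately draws a label $C_j$ from the conditional law of $C$ given $W=W_j$. The pairs $(W_j,C_j)$ are then i.i.d. Write $\mathbb E_C$ for expectation given all the labels. Under $\mathbb E_C$, the variables

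$$\xi_j=W_j\big/\sqrt{\mathbb E[W_j^2\mid C_j]},\qquad 0/0:=0,$$

satisfy the hypotheses of Lemma 3, and $R$ is a function of them.

Starting from $f_0=g_0=0$, define for $m=1,\dots,n$

$$f_m=f_{m-1}+(1-g_{m-1})\mathbf 1_{\{R=m\}},\qquad
g_m=\begin{cases}\min(u[f_m],1),&\mathbb E_Cf_m\le1/(16B),\\ 1,&\text{otherwise.}\end{cases}$$

The events $\{R=m\}$ are disjoint, so $0\le f_m\le1$. By induction and property 4, both $f_m$ and $g_m$ depend only on $(W_j,C_j)_{j<m}$. We claim that

$$g_m\ge g_{m-1}+(1-g_{m-1})\mathbf 1_{\{R=m\}}. \tag{11}$$

The right side is at most $1$, so only the case $\mathbb E_Cf_m\le1/(16B)$ needs proof. In that case $f_{m-1}$ obeys the same bound, so $u[f_{m-1}]\ge g_{m-1}$. Property 3 then gives (11).

Let $\Theta$ be an independent uniform variable on $(0,1)$, and set $T=\min\{m:g_m\ge\Theta\}$, with $\min\emptyset=\infty$. By (11), $g_m$ is nondecreasing in $m$ and equals $1$ on $\{R=m\}$. Thus $T$ is a completion of $R$. Given all disturbances and labels, the event $\{T\le m\}$ has probability $g_m$, and the event $\{T=R\le m\}$ has probability $f_m$.

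In both cases of the definition of $g_m$ we have

$$\mathbb E_C[W_j(1-g_m)]=0,\qquad \mathbb E_Cg_m\le16B\,\mathbb E_Cf_m.$$

In the first case these follow from properties 2 and 1. In the second they hold because $g_m=1$ and $16B\,\mathbb E_Cf_m>1$. Averaging over the labels proves (10). Since $Z_m$ is a linear combination of $W_0,\dots,W_{m-1}$, the completion is symmetric for every $a$. ∎

## 5 The Price of Symmetry in the Closed Loop

We now apply Theorem 1 to successive silent intervals. The new scheduler simulates the original closed loop on the observed disturbances, makes all of its transmissions, and adds others.

**Theorem 2.** *Suppose $\beta<\infty$. For every choice of $a,b,q,r,\tau,N$ and every schedule $D$, there is a symmetric schedule $\tilde D$, in general randomized, such that*

$$\tilde D_k\ge D_k\ \text{ and }\ \tilde d_k\le d_k\ \text{ for all }k,\qquad \mathbb E\sum_k\tilde D_k\le64\beta\ \mathbb E\sum_kD_k.$$

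*In particular, $\tilde D$ with the controller (6) costs no more than $D$ with any controller. Under the pathwise constraint (3), the long-run price satisfies $\kappa(\nu)\le64\beta(\nu)$.*

*Proof.* Let $K=64\beta$. Tildes denote quantities belonging to $\tilde D$.

*Step 1: Construction.* Let $\mathcal F_i=\sigma(\zeta,W_0,\dots,W_{i-1},\tilde D_1,\dots,\tilde D_i)$, where $\zeta$ is the seed of $D$. Suppose that $i$ is an update time of $\tilde D$, beginning with $i=0$. Given $\mathcal F_i$, the next transmission of $D$ occurs at time $i+R$, where $R$ is a trigger for $W_i,W_{i+1},\dots$ with $n=N-1-i$. Construct $T$ as in Theorem 1, using fresh randomness, and let the next update of $\tilde D$ occur at $i+T$.

The construction of $T$ involves only integrals, comparisons and monotone limits, so it depends measurably on the history. Since $T\le R$ in every interval, $\tilde D_k\ge D_k$ for all $k$.

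*Step 2: Symmetry and cost.* Let $\mathcal G_k$ be generated by the events $A\cap\{\tilde t_k=i\}$ with $i\le k$ and $A\in\mathcal F_i$. The event $\{\tilde t_k=i\}$ says that $i$ is an update time and that the corresponding $T$ exceeds $k-i$. By (10), the integral of $W_j$ over $A\cap\{\tilde t_k=i\}$ vanishes for $i\le j<k$. Hence $\mathbb E[\tilde S_k\mid\mathcal G_k]=0$.

Neither schedule transmits during $(\tilde t_k,k]$, so $\mathcal G_k$ contains both $\tilde{\mathcal H}_k$ and $\mathcal H_k$. The first inclusion shows that $\tilde D$ is symmetric. The second gives

$$\tilde d_k=\mathbb E\tilde S_k^2=\mathbb E\big(Z_k-\mathbb E[Z_k\mid\mathcal G_k]\big)^2\le d_k.$$

The comparison of costs follows from Lemma 1.

*Step 3: Number of transmissions.* To each interval attach the variable $\mathbf 1_{\{T\le n\}}-K\mathbf 1_{\{T=R\le n\}}$. It lies in $[1-K,1]$ and, by (10), has nonpositive mean given the past. There are at most $N$ intervals, and the variables sum to $\sum_k\tilde D_k-K\sum_kD_k$. This proves the bound in expectation. For $\varepsilon>0$, the Azuma–Hoeffding inequality also gives

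$$\mathbb P\Big(\sum_k\tilde D_k\ge K\sum_kD_k+\varepsilon N\Big)\le\exp(-2\varepsilon^2N/K^2). \tag{12}$$

*Step 4: The pathwise constraint.* Suppose $D$ satisfies (3). Follow $\tilde D$ until it has made $\lceil(K\rho+\varepsilon)N\rceil$ transmissions, and from then on transmit every $\ell=\lceil1/\varepsilon\rceil$ steps. The resulting schedule makes at most $(K\rho+2\varepsilon)N+1$ transmissions. It is symmetric by the argument of Step 2, because the switch occurs at an update and the later intervals have fixed length.

By (12), the switch increases each mean-square error by at most $\exp(-2\varepsilon^2N/K^2)\,\sigma^2\sum_{j<\ell}a^{2j}$. Lemma 1 now gives $\mathcal J_{\rm sym}(K\rho+3\varepsilon)\le\mathcal J(\rho)$ for every $\varepsilon>0$. Therefore $\kappa\le K$. ∎

A symmetric schedule may match the cost of $D$ without reproducing its transmissions. The lower bound in Theorem 1 therefore does not transfer to $\kappa$, and a separate argument is needed.

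**Theorem 3.** *For every zero-mean law $\nu$ with finite positive variance,*

$$\kappa(\nu)\ge\sup_{0<s<h/2}\frac{w(s)\,\bar x(2s)}{3s}.$$

*Proof.* See Appendix E. ∎

**Corollary 1.** *Assume the doubling condition that, for some constant $A$,*

$$\bar x(s)\le A\,\bar x(2s)\quad\text{for all sufficiently small }s. \tag{13}$$

*Then the following are equivalent:*

1. *$\kappa(\nu)<\infty$;*
2. *$\beta(\nu)<\infty$;*
3. *$x_+(s)/x_-(s)$ stays bounded away from $0$ and $\infty$ as $s\downarrow0$.*

*Proof.* Under statement 3, $w'/e'$ is bounded on some interval $(0,s_0]$, and hence so is $w/e$. For $s\ge s_0$ we have $w(s)/e(s)\le1/e(s_0)$. Thus 3 implies 2. Theorem 2 shows that 2 implies 1.

Finally, assume 1. Since $w(s)\ge s/(2\underline x(s/2))$, Theorem 3 gives $\bar x(2s)\le6\kappa\,\underline x(s/2)$. Applying (13) twice yields $\bar x(s/2)\le6\kappa A^2\,\underline x(s/2)$ for small $s$, which is statement 3. ∎

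## 6 Examples

The table gives the order of $x_+(s)$ as $s\downarrow0$ for three kinds of right tail. Each entry is obtained by inverting $M_+$, and the left tail is treated in the same way. If both tails appear in the table, then (13) holds.

| Right tail | Order of $x_+(s)$ |
|---|---|
| bounded | $1$ |
| $-\log\mathbb P(W>y)\asymp y^\theta$, with $\theta>0$ | $(\log(1/s))^{1/\theta}$ |
| $\mathbb P(W>y)\asymp y^{-\theta}$, with $\theta>2$ | $s^{-1/(\theta-1)}$ |

By Corollary 1, the price is finite for centered skew-normal laws, asymmetric Laplace laws and finite Gaussian mixtures. It is also finite for every bounded law, with the explicit bound that follows from (9). It is infinite for centered gamma laws. For two power tails with exponents above $2$, it is finite exactly when the exponents agree.

The price $\kappa$ is a worst case over plants. The next two results give lower bounds for a fixed plant.

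**Proposition 1.** *Let $0<p\le1/2$, and let $W$ equal $1-p$ with probability $p$ and $-p$ otherwise. Then $\beta=1/p$. For every choice of $a,b,q,r,\tau$,*

$$\mathcal J(\rho)<\mathcal J_{\rm sym}(\rho')\qquad\text{whenever }\rho>p\text{ and }0<\rho'<1.$$

*Hence $1/p\le\kappa\le64/p$. If $1/p$ is an integer, then $\kappa=\omega=1/p$.*

*Proof.* Here $x_+\equiv1-p$ and $x_-\equiv p$, so $\beta=1/p$.

The schedule $D_k=\mathbf 1_{\{W_{k-1}>0\}}$ reveals every disturbance and has $d_k=0$. To meet (3) with $\rho>p$, switch to periodic updates after $\lceil(p+\varepsilon)N\rceil$ transmissions, as in Step 4 above, with $\varepsilon$ small. The probability of a switch tends to zero, so $\mathcal J(\rho)=c$.

For any schedule, $S_k-aS_{k-1}=W_{k-1}$ on $\{D_k=0\}$. A symmetric schedule therefore satisfies

$$p^2\,\mathbb P(D_k=0)\le2d_k+2a^2d_{k-1}.$$

Summing over $k$ and using (4) gives $\mathcal J_{\rm sym}(\rho')>c$ for $\rho'<1$. Thus $\kappa\ge1/p$, and Theorem 2 gives $\kappa\le64/p$.

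Now let $p=1/\ell$ for an integer $\ell$. We use $\ell$ copies of the disturbance that sum to zero, which form a complete mix in the sense of [12]. Set $I_j=0$ if $W_j>0$, and otherwise draw $I_j$ uniformly from $\{1,\dots,\ell-1\}$. For $0\le i<\ell$, put $W^{(i)}_j=\mathbf 1_{\{I_j=i\}}-p$, so that $W^{(0)}_j=W_j$. Let $T=\min_iR(W^{(i)})$.

Adding $1$ modulo $\ell$ to every $I_j$ preserves their law, permutes the copies cyclically and leaves $T$ unchanged. The numbers $\mathbb E[W^{(i)}_j;T>m]$ are therefore equal. They sum to zero, so they vanish. The same invariance and a union bound give $\mathbb P(T\le n)\le\ell\,\mathbb P(T=R\le n)$.

Thus (10) holds with $K=\ell$, and $\omega\le\ell$. The proof of Theorem 2 with this completion gives $\kappa\le\ell$. Finally, $\omega\ge\beta=\ell$ by Theorem 1. ∎

The linear dependence on $\beta$ in Theorem 2 therefore cannot be improved, and the lower bound in Theorem 1 is attained. Taking $p=1/2$ and $\rho=\rho'\in(1/2,1)$ shows that symmetry of $\nu$ alone does not make symmetric policies optimal.

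**Proposition 2.** *Suppose that $W$ is bounded below, is unbounded above, and has a finite third moment, as a centered exponential variable does. Fix $0<a<1$ and any $b,q,r,\tau$. For every $K\ge1$ there is a rate $\rho>0$ with $\mathcal J(\rho)<\mathcal J_{\rm sym}(K\rho)$.*

*Proof.* See Appendix F. ∎

## 7 Conclusion

For scalar plants with i.i.d. zero-mean disturbances of finite variance, the index $\beta$ determines, within a factor of $64$, the worst-case overhead a randomizing scheduler pays to keep silence unbiased. When $\beta$ is finite, an increase in communication proportional to $\beta$ lets a linear controller that ignores silence match every joint design. Under the doubling condition, a plant-independent factor fails to exist exactly when the two tails have incomparable scales.

We have not optimized the constant $64$ or studied the cost of computing the randomized scheduler. For laws that violate (13), Theorem 1 still determines the order of $\omega$, but our bounds need not decide whether $\kappa$ is finite.

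## Appendix A: Proof of Lemma 1

The difference $X_j-Z_j$ is a function of $X_0$ and the earlier inputs, so it is $\mathcal H_{j-1}$-measurable. The description of $\mathcal H_k$ follows by induction on $k$.

We may assume that the inputs are square integrable, since otherwise the cost is infinite. The disturbance $W_k$ is independent of $(X_k,U_k)$, so completing the square gives

$$\mathbb E\big[qX_k^2+rU_k^2+P_{k+1}X_{k+1}^2-P_kX_k^2\big]=P_{k+1}\sigma^2+(r+b^2P_{k+1})\,\mathbb E(U_k+L_kX_k)^2.$$

Moreover,

$$\mathbb E(U_k+L_kX_k)^2\overset{(a)}{\ge}L_k^2\,\mathbb E\big(X_k-\mathbb E[X_k\mid\mathcal H_{k-\tau}]\big)^2\overset{(b)}{=}L_k^2\Big(a^{2\tau}d_{k-\tau}+\sigma^2\sum_{j<\min(k,\tau)}a^{2j}\Big),$$

where $d_i=0$ for $i\le0$. Step (a) is the projection property, and it is an equality for the stated controller. Step (b) holds because $X_k-Z_k$ is $\mathcal H_{k-\tau}$-measurable and the last $\min(k,\tau)$ disturbances are independent of the earlier history.

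Summing over $k$ gives (4) with $\lambda_{N,k}=a^{2\tau}L_{k+\tau}^2(r+b^2P_{k+\tau+1})$. As $N-k$ grows, $P_k$ increases from $q$ and remains below $q+a^2r/b^2$. It therefore converges, which gives the assertions about $c_N$ and $\lambda_{N,k}$. ∎

## Appendix B: Proof of Lemma 2

We merge each very unbalanced pair in (7) with part of a better balanced pair whose largest atom is at least as large. Let $A=\{t:w'(t)\le2\beta e'(t)\}$, and define

$$F_1(s)=2\beta\int_{(0,s)\cap A}e'(t)\,dt,\qquad F_2(s)=\int_{(0,s)\setminus A}w'(t)\,dt.$$

Outside $A$ we have $2\beta e'<w'$. Hence

$$F_1(s)\ge2\beta e(s)-F_2(s)\ge2w(s)-F_2(s)\ge F_2(s).$$

For $0<v<F_i(h)$, let $s_i(v)=\inf\{s:F_i(s)>v\}$. The map $s_i$ carries Lebesgue measure on $(0,F_i(h))$ to $dF_i$. In particular, $s_1(v)\in A$ for almost every $v$. Also, $s_1(v)\le s_2(v)$ whenever $v<F_2(h)$. For $0<v<F_1(h)$, put

$$\mu_v=\frac{\nu_{s_1(v)}}{2\beta\,e'(s_1(v))}+\mathbf 1_{\{v<F_2(h)\}}\,\frac{\nu_{s_2(v)}}{w'(s_2(v))}.$$

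Changing variables gives $\int\mu_v\,dv=\int_0^h\nu_t\,dt$.

For almost every $v$, the measure $\mu_v$ has mean zero and total mass at most $2$. With $y=\bar x(s_1(v))$, it is supported in $[-y,y]$ and gives mass at least $1/(2\beta)$ to $\{-y,y\}$. Once normalized, it therefore has second moment at least $y^2/(4\beta)$.

By (7), $\nu$ is a mixture of $\delta_0$ and these normalized measures. Take $C$ to be the index of the mixture component. ∎

## Appendix C: Proof of Lemma 3

Let $\xi'$ be an independent copy of $\xi$, and let $\mathbb E'$ denote integration over it. Define

$$(\Phi_\pm\varphi)(\xi)=B\ \mathbb E'\Big[\varphi(\xi')\prod_j\Big(1\pm\frac{\xi_j\xi_j'}{B}\Big)\Big].$$

Both kernels are bounded and nonnegative.

For a set $A$ of indices, write $\xi_A=\prod_{j\in A}\xi_j$ and $\hat\varphi_A=\mathbb E[\varphi\,\xi_A]$. The functions $\xi_A$ that do not vanish identically are orthonormal. Expanding the product gives

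$$\Phi_\pm\varphi=B\,\mathbb E\varphi\ \pm\ \sum_j\hat\varphi_{\{j\}}\xi_j\ +\sum_{|A|\ge2}(\pm1)^{|A|}B^{1-|A|}\hat\varphi_A\,\xi_A. \tag{14}$$

In particular,

$$\mathbb E[\xi_j\Phi_\pm\varphi]=\pm\mathbb E[\xi_j\varphi]. \tag{15}$$

By Bessel's inequality, the last sum in (14) has $L^2$ norm at most $\|\varphi\|_2/B$.

The function $f+\Phi_-f$ is uncorrelated with every $\xi_j$, but it may exceed $1$. We redistribute the excess with $\Phi_+$, which preserves its correlations with the coordinates. Set

$$v_0=0,\qquad u_i=f+\Phi_-f+\Phi_+v_i,\qquad v_{i+1}=(u_i-1)^+.$$

Both sequences are nondecreasing, by positivity of the kernels. With $\alpha=\mathbb Ef\le1/(16B)$, we prove by induction that

$$\mathbb Ev_i\le3\alpha,\qquad \mathbb Ev_i^2\le4\alpha. \tag{16}$$

This holds for $i=0$. Assume it for $i$. By (14),

$$u_i=f+B(\alpha+\mathbb Ev_i)+\Lambda+\Psi,$$

where $\Lambda$ is the projection of $v_i-f$ on the span of the $\xi_j$, and $\Psi$ collects the terms with $|A|\ge2$. The functions $\Lambda$ and $\Psi$ are orthogonal. Since $v_i,f\ge0$ and $\mathbb Ef^2\le\alpha$, we have

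$$\mathbb E\Lambda^2\le\mathbb Ev_i^2+\mathbb Ef^2\le5\alpha,\qquad \|\Psi\|_2\le\tfrac38\sqrt\alpha,\qquad B(\alpha+\mathbb Ev_i)\le\tfrac14.$$

Write $\Lambda=\sum_jz_j\xi_j$, summing over the nonvanishing coordinates. Independence and $\mathbb E\xi_j^4\le B$ give

$$\mathbb E\Lambda^4\le B\sum_jz_j^4+3\sum_{j\ne l}z_j^2z_l^2\le B(\mathbb E\Lambda^2)^2\le25B\alpha^2.$$

Now $v_{i+1}\le f+(\Lambda+\Psi-\frac34)^+$, and $(y-\frac34)^+\le y^2/3$ for every real $y$. Therefore

$$\mathbb Ev_{i+1}\le\alpha+\tfrac13\big(5+\tfrac9{64}\big)\alpha\le3\alpha.$$

The same two facts give $v_{i+1}\le f+|\Psi|+\Lambda^2/3$. Since $\sqrt{B\alpha}\le1/4$,

$$\|v_{i+1}\|_2\le\sqrt\alpha+\tfrac38\sqrt\alpha+\tfrac53\sqrt B\,\alpha\le\tfrac{43}{24}\sqrt\alpha\le2\sqrt\alpha.$$

This completes the induction.

Let $v=\lim_i v_i$ and $u[f]=\lim_i u_i$. By monotone convergence, $v$ satisfies (16), and

$$u[f]=f+\Phi_-f+\Phi_+v,\qquad v=(u[f]-1)^+.$$

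Thus $\mathbb Eu[f]\le(1+4B)\alpha$, which gives property 1. Next,

$$\min(u[f],1)=(f+\Phi_-f)+(\Phi_+v-v),$$

and each bracket is orthogonal to every $\xi_j$ by (15). This gives property 2.

If $\tilde f\ge f$, positivity and induction give $\tilde v_i\ge v_i$ and $\tilde u_i-u_i\ge\tilde f-f$ for all $i$. Property 3 follows in the limit. If $\varphi$ does not depend on coordinate $j$, then the $j$th factor of the kernel integrates to $1$, which gives property 4. Finally, all iterates vanish when $f=0$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 1

Fix $0<K<\beta$, where $\beta$ may be infinite.

*Step 1: Choice of a level.* Choose $s''$ with $w(s'')>Ke(s'')$, and let $s'$ be the last zero of $w-Ke$ in $[0,s'')$. On $(s',s'')$ the function $w-Ke$ is positive, and $w'-Ke'$ has positive integral. Some $s$ in this interval therefore satisfies

$$w(s)\ge Ke(s),\qquad w'(s)\ge Ke'(s). \tag{17}$$

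*Step 2: The trigger.* Let $y_*=\bar x(s)$. For $\eta>0$ and an integer $I\ge1$, put $y_i=(1+\eta)^{I-i}y_*$ for $0\le i\le I$, and let $n=2I+1$. Define

$$R=\begin{cases}1,&|W_0|\ge y_0,\\ 2i,&W_0\in[y_i,y_{i-1}),\quad1\le i\le I,\\ 2i+1,&-W_0\in[y_i,y_{i-1}),\quad1\le i\le I,\\ \infty,&|W_0|<y_*.\end{cases}$$

Then $\mathbb P(R\le n)=\mathbb P(|W|\ge y_*)>0$.

*Step 3: Completions that balance $W_0$.* Suppose that $T\le R$ and $\mathbb E[W_0;T\le m]=0$ for all $m\le n$. Put

$$s_m=\mathbb E[W_0^+;T\le m]=\mathbb E[W_0^-;T\le m].$$

For every $y<y_*$, at least one of $M_+(y)$ and $M_-(y)$ exceeds $s$. Since $\{|W_0|\ge y_*\}\subset\{T\le n\}$, letting $y\uparrow y_*$ gives $s_n\ge s$.

Let $m\in\{2i,2i+1\}$ with $i\ge1$. On $\{R=m\}$, the variable $W_0$ has a fixed sign and modulus at least $y_i$. Hence

$$\mathbb P(T=R=m)\le(s_m-s_{m-1})/y_i.$$

Also, $\{|W_0|\ge y_{i-1}\}\subset\{T\le m-1\}$, so $s_{m-1}\ge M_\pm(y_{i-1})$. For $t>s_{m-1}$ this implies $\bar x(t)\le y_{i-1}=(1+\eta)y_i$. Together with $y_i\ge y_*$, we obtain

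$$1/y_i\le(1+\eta)\min\{e'(t),e'(s)\}\qquad(s_{m-1}<t<s_m).$$

Summing over $m$ gives

$$\begin{aligned}
\mathbb P(2\le T=R\le n)&\overset{(a)}{\le}(1+\eta)\big[e(s)+(s_n-s)e'(s)\big]\\
&\overset{(b)}{\le}\frac{1+\eta}{K}\,w(s_n)\overset{(c)}{\le}\frac{1+\eta}{K}\,\mathbb P(T\le n).
\end{aligned}$$

Step (a) uses the monotonicity of $e'$. Step (b) uses (17) and the monotonicity of $w'$. Step (c) is (8) applied to $g(W_0)=\mathbb P(T\le n\mid W_0)$. Consequently,

$$\frac{\mathbb P(T=R\le n)}{\mathbb P(T\le n)}\le\frac{1+\eta}{K}+\frac{\mathbb P(|W|\ge y_0)}{\mathbb P(|W|\ge y_*)}. \tag{18}$$

This step used only the joint law of $(W_0,T)$.

*Step 4: Large gains.* Suppose that $\omega<\infty$, since otherwise there is nothing to prove. For each $a>1$, choose a symmetric completion $T_a$ whose ratio in Definition 3 is at most $\omega+1/a$. Dividing $\mathbb E[Z_m;T_a>m]=0$ by $a^{m-1}$ and using $\mathbb EW_0=0$ gives

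$$\big|\mathbb E[W_0;T_a\le m]\big|\le\mathbb E|W|/(a-1).$$

Along a sequence $a\to\infty$, the finitely many functions $\mathbb P(T_a=m\mid W_0=\cdot)$ converge weak-\* in $L^\infty(\nu)$. Their limits define a joint law of $(W_0,T)$ that satisfies the hypotheses of Step 3. Both probabilities on the left of (18) converge, so $1/\omega$ is at most the right side of (18).

Letting $I\to\infty$, then $\eta\downarrow0$, and finally $K\uparrow\beta$ proves $\omega\ge\beta$. ∎

## Appendix E: Proof of Theorem 3

*Step 1: A cost formula for stable plants.* Let $0<|a|<1$ and $Y_k=aS_{k-1}+W_{k-1}$, so that $S_k=(1-D_k)Y_k$. Then

$$\mathbb ES_k^2=a^2\,\mathbb ES_{k-1}^2+\sigma^2-\mathbb E[D_kY_k^2].$$

In particular, $\mathbb ES_k^2\le\sigma^2/(1-a^2)$. Define the *saving* of a schedule by

$$G=\frac1N\sum_k\mathbb E[D_kY_k^2].$$

Summing the recursion and applying Lemma 1 shows that the best controller achieves

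$$J_N\le c+\frac{\lambda\,(\sigma^2-G)}{1-a^2}+o(1), \tag{19}$$

with equality for symmetric schedules. The error term tends to zero as $N\to\infty$, uniformly over schedules. A symmetric schedule has $\mathbb ES_k=\mathbb EY_k=0$, so it also satisfies

$$\mathbb E[D_kY_k]=0. \tag{20}$$

Consider the schedule that transmits at time $k$ with probability $g(W_{k-1})$, using independent coins. If $\rho>\mathbb Eg(W)$, we can enforce (3) by stopping it when its budget runs out. The probability that this happens tends to zero. The variables $Y_k^2$ are uniformly integrable, because $|Y_k|\le\sum_{j<k}|a|^j|W_{k-1-j}|$. Stopping therefore changes the saving by $o(1)$.

*Step 2: An unrestricted schedule.* Fix $0<s<h/2$ and let $y=\bar x(2s)$. Form a submeasure $g\nu$ of $\nu$ from (7) as follows. For each $t<2s$, keep one atom of $\nu_t$ of largest modulus. For $t<s$, also keep the other atom if its modulus is at least $y$.

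Every atom kept has mass at most $1/y$, so $\mathbb Eg(W)\le3s/y$. Moreover,

$$\mathbb E[g(W)W^2]=\gamma(s)+\int_s^{2s}\bar x(t)\,dt-\int_0^s\underline x(t)\mathbf 1_{\{\underline x(t)<y\}}\,dt>\gamma(s),$$

since the first integral is at least $sy$ and the second is less than $sy$.

Let $1\le K<w(s)y/(3s)$, and choose $\rho>3s/y$ with $K\rho\le w(s)$. For every schedule,

$$\|Y_k-W_{k-1}\|_2\le\eta_a:=|a|\sigma/\sqrt{1-a^2},$$

and $\eta_a\to0$ as $a\to0$. By Step 1, there is a $\delta>0$ such that, for each sufficiently small $|a|$ and all large $N$, some schedule of rate $\rho$ has saving at least $\gamma(s)+2\delta$.

*Step 3: Symmetric schedules.* Given a symmetric schedule of rate $K\rho$, define

$$\tilde g(x)=\frac1N\sum_k\mathbb P(D_k=1\mid W_{k-1}=x).$$

The rate constraint, (20) and Minkowski's inequality give

$$\mathbb E\tilde g(W)\le w(s),\qquad \big|\mathbb E[\tilde g(W)W]\big|\le\eta_a,\qquad \sqrt G\le\sqrt{\mathbb E[\tilde g(W)W^2]}+\eta_a.$$

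Suppose that such schedules, with arbitrary horizons, had $G\ge\gamma(s)+\delta$ along a sequence $a\to0$. A weak-\* limit point $g_\infty$ of the functions $\tilde g$ would satisfy $0\le g_\infty\le1$ and

$$\mathbb Eg_\infty(W)\le w(s),\qquad\mathbb E[g_\infty(W)W]=0,\qquad\mathbb E[g_\infty(W)W^2]\ge\gamma(s)+\delta.$$

Let $s'=\mathbb E[g_\infty(W)W^+]$. Since $w$ is strictly increasing, the first part of (8) forces $s'\le s$. The second part then gives $\mathbb E[g_\infty(W)W^2]\le\gamma(s)$, a contradiction.

Thus, for small $a\ne0$, every symmetric schedule of rate $K\rho$ has saving below $\gamma(s)+\delta$. By (19) and Step 2, $\mathcal J(\rho)<\mathcal J_{\rm sym}(K\rho)$. No $K<w(s)y/(3s)$ is therefore admissible in Definition 2. ∎

## Appendix F: Proof of Proposition 2

We use Step 1 of Appendix E. Since $0<a<1$ and $W$ is bounded below, there is a constant $A>0$ such that $S_k\ge-A$ and $Y_k\ge-A$ under every schedule. For $t\ge2A$, put

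$$\alpha=\mathbb P(W>t)>0,\qquad V(t)=\mathbb E[W^2;W>t]\ge\alpha t^2,\qquad\rho=2\alpha.$$

Under the schedule $D_k=\mathbf 1_{\{W_{k-1}>t\}}$, we have $Y_k\ge W_{k-1}/2$ at every transmission. Its saving at rate $\rho$ is therefore at least $V(t)/4-o(1)$.

Now consider a symmetric schedule of rate $K\rho$. By (20),

$$\mathbb E[D_kY_k^+]=\mathbb E[D_kY_k^-]\le A\,\mathbb ED_k.$$

For every $z>0$, it follows that

$$\mathbb E[D_kY_k^2]\le A(A+z)\,\mathbb ED_k+\mathbb E[Y_k^2;Y_k>z].$$

The function $\varphi(y)=((2y-z)^+)^2$ is convex and nondecreasing, vanishes at zero, and dominates $y^2\mathbf 1_{\{y>z\}}$. Also, $Y_k\le\sum_{j<k}a^jW^+_{k-1-j}$. Jensen's inequality with weights $(1-a)a^j$ gives

$$\mathbb E[Y_k^2;Y_k>z]\le\mathbb E\,\varphi\Big(\frac{W^+}{1-a}\Big)\le\frac{4}{(1-a)^2}\,V\Big(\frac{(1-a)z}{2}\Big).$$

Set $\varepsilon=(1-a)^2/32$ and $\theta=2/\varepsilon$. There are arbitrarily large $t$ with $V(\theta t)\le\varepsilon V(t)$. Otherwise some $t$ would satisfy $V(\theta^it)\ge\varepsilon^iV(t)$ for all $i$, contradicting $V(\theta^it)\le\mathbb E|W|^3/(\theta^it)$.

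For such a $t$, take $z=2\theta t/(1-a)$. The saving of the symmetric schedule is then at most

$$\Big(\frac18+\frac{2KA(A+z)}{t^2}\Big)V(t).$$

This is less than $V(t)/4$ when $t$ is large enough. The conclusion follows from (19). ∎

## References

[1] A. Y. Etcibasi, C. E. Koksal, and E. Ekici, "Separation is optimal for LQR under intermittent feedback," arXiv:2603.27833, 2026.

[2] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, no. 9, 2011.

[3] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, no. 9, 2013.

[4] J. Chakravorty and A. Mahajan, "Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints," *IEEE Trans. Autom. Control*, vol. 62, no. 3, 2017.

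[5] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, no. 10, 2015.

[6] A. Molin and S. Hirche, "Event-triggered estimation of linear systems: An iterative algorithm and optimality properties," arXiv:1203.4980, 2012.

[7] S. Aggarwal, D. Maity, and T. Başar, "The silence that speaks: Neural estimation via communication gaps," arXiv:2512.01056, 2025.

[8] I. Pinelis, "Optimal two-value zero-mean disintegration of zero-mean random variables," *Electron. J. Probab.*, vol. 14, 2009; arXiv:0803.2068.

[9] K. de Leeuw, J.-P. Kahane, and Y. Katznelson, "Sur les coefficients de Fourier des fonctions continues," *C. R. Acad. Sci. Paris Sér. A*, vol. 285, 1977.

[10] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Anal.*, vol. 30, 2009.

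[11] A. Molin and S. Hirche, "On the optimality of certainty equivalence for event-triggered control systems," *IEEE Trans. Autom. Control*, vol. 58, no. 2, 2013.

[12] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, 2011.
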